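# The price of least-recently-used caching in hybrid decomposition methods for SVM training

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Algorithm H2 of Lucidi, Palagi, Risi and Sciandrone trains a Support Vector Machine (SVM) by selecting a most violating pair and then, when a simple test allows it, minimizing over the variables whose kernel columns are cached. The cache replacement rule therefore determines the iterates. We ask how much is lost by using the customary least recently used (LRU) rule.

Assume a positive definite Hessian, strict complementarity, exactly solved subproblems and a cache of $2m$ columns. For $r<m$, let $\kappa_r$ be the condition number that remains when the best $r$ directions are removed from the spread of the free support vectors. We define the price of a rule as its worst-case asymptotic number of iterations per $e$-fold error reduction, divided by $\kappa_r$. Every rule has price at least an absolute constant, and a maximum volume rule has price at most 12. We prove that LRU has bounded price if and only if $m$ is at least of order $r\log r$. For $r=\lfloor\beta m\rfloor$ its price is at most $m^{\beta/(1-\beta)+o(1)}$, and this exponent is attained along a sequence of cache sizes.

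Before the active bounds are identified, the loss can be unbounded. For each $m\ge3$ we give a planar linear SVM on which, with smallest-index tie-breaking, LRU needs $\Omega(mC)$ iterations and the volume rule needs $2m$.

**Keywords.** Support Vector Machines, hybrid decomposition, cache replacement, most violating pair, rate of convergence, lower bounds.

## 1 Introduction

Let $\phi_1,\dots,\phi_l$ be feature vectors with labels $y_a\in\{-1,1\}$ and Gram matrix $K$, and let $q_{ab}=y_ay_bK_{ab}$. An SVM is trained by solving

$$
\min\ f=\tfrac12\alpha^TQ\alpha-e^T\alpha\qquad\text{s.t.}\quad y^T\alpha=0,\quad 0\le\alpha\le Ce,\tag{1}
$$

where $e$ is the vector of ones. Decomposition methods change a few variables at a time, typically a most violating pair (MVP) [9]. Since columns of $Q$ are expensive, some of them are kept in a cache.

Lucidi, Palagi, Risi and Sciandrone [13] proved the convergence of a hybrid scheme that combines MVP steps with further steps on cached variables. Its realization H2 solves a subproblem over the pair and the cached variables together. Related ways of exploiting the cache appear in [5], [7] and [17].

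For the plain MVP algorithm, replacing columns is a paging problem, because the requests do not depend on the contents of the cache. LRU with twice the memory then incurs at most about twice the optimal number of misses [18]. Replacement rules for SVM training are compared in [10]. In H2 the situation is different, since the cache decides the next iterate and hence the next request. This raises the question studied here.

*How much slower can H2 be with LRU than with a good replacement rule, and how much extra memory makes up the difference?*

The known linear rates for pair methods, asymptotic in [11] and explicit in [15], involve no cache. For unconstrained problems, the effect of large eigenvalues can be removed by sampling blocks according to their volume [14], [16], or by keeping a fixed Nyström subspace [12]. These methods choose their subspaces by inspecting the matrix, and their analysis does not cover a cache filled by recent violations. We are not aware of an earlier lower bound separating replacement rules for H2.

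We measure a rule by its price $\rho(m,r)$, defined in Section 3 from the asymptotic rate on positive definite, strictly complementary problems. For $1\le r<m$ we obtain the following bounds.

| Rule | Price |
|---|---|
| any rule | $\rho\ge 1/1400$ |
| maximum volume | $\rho\le12$ |
| LRU | $\rho\ge r^{r/(16m)}/2100$, and $\rho\le70\,r^{2r/m}$ if $r\le m/2$ |
| LRU, $r=\lfloor\beta m\rfloor$, $0<\beta<1$ | $\limsup_{m\to\infty}\ln\rho/\ln m=\beta/(1-\beta)$ |

Thus no constant factor of extra memory lets LRU match the guarantee of the volume rule, while a logarithmic factor does.

The main contribution is the lower bound for LRU. We show that any unit triangular matrix with off-diagonal entries smaller than one in modulus can be made to recur forever in the gradients of H2. We then construct such matrices with many small singular values. The matching upper bound uses a determinant argument of the kind used by DeVore, Petrova and Wojtaszczyk [4] for reduced bases (see also [6]). The volume rule, which serves as a benchmark, applies the maximum volume principle [8].

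Sections 2 and 3 describe the algorithm and the rules. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 treats the phase in which variables still reach their bounds, and Section 7 concludes.

## 2 The hybrid algorithm H2

We use the signed variables $x_a=y_a\alpha_a$ and write $\Phi x=\sum_ax_a\phi_a$. Then $f=\frac12\|\Phi x\|^2-y^Tx$, the gradient is $g=Kx-y$, and the equality constraint is $e^Tx=0$. An index is *free* if $0<\alpha_a<C$.

Let $R(x)$ and $S(x)$ be the sets of indices whose bounds allow $x_a$ to increase and to decrease, respectively. A most violating pair and its violation are

$$
i\in\arg\min_{a\in R(x)}g_a,\qquad j\in\arg\max_{a\in S(x)}g_a,\qquad v=g_j-g_i .
$$

The point $x$ is optimal if and only if $v\le0$. We state H2 with the set $w_k$ of cached indices made explicit.

**Algorithm H2**

**Data.** A feasible point $x^0$ and an integer $m\ge2$.

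**Initialization.** Set $k=0$ and $w_{-1}=\emptyset$.

**While** $x^k$ is not optimal

1. Select a most violating pair $i(k),j(k)$. Let $\hat x^k$ minimize $f$ over the feasible points that agree with $x^k$ outside this pair.
2. Choose $w_k$ with $|w_k|\le2m$ and
$$\{i(k),j(k)\}\subseteq w_k\subseteq w_{k-1}\cup\{i(k),j(k)\}.$$
3. If $i(k)$ and $j(k)$ are both free at $\hat x^k$, let $x^{k+1}$ minimize $f$ over the feasible points that agree with $x^k$ outside $w_k$. Otherwise set $x^{k+1}=\hat x^k$.
4. Set $k=k+1$.

**end while**

We write $v_k$ for the violation at $x^k$, and

$$\varepsilon_k=f(x^k)-f^*,\qquad \delta_k=\varepsilon_k-\varepsilon_{k+1}.$$

If $Q$ is positive definite, every infinite run converges to the unique solution $x^*$ [13, Corollary 2].

Iteration $k$ is called *interior* if $i(k),j(k)$ are free at $x^k$, and $x^k$ and $x^{k+1}$ have the same free indices. In that case the test at Step 3 was passed, so $g^{k+1}$ is constant on the free indices of $w_k$.

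## 3 Two replacement rules and their price

A *replacement rule* is any way of performing Step 2.

**Rule LRU.** Indices are removed only when space is needed. Those whose last selection at Step 1 is oldest are removed first. In particular, $w_k$ contains the last $m$ selected pairs.

**Rule MV (maximum volume).** Set $\Gamma_{-1}=\emptyset$ and $w_k=\Gamma_{k-1}\cup\{i(k),j(k)\}$. If at most $2m-2$ indices of $w_k$ are free at $x^{k+1}$, they form $\Gamma_k$. Otherwise $\Gamma_k$ consists of $2m-2$ of them whose feature vectors span a simplex of largest volume, with $\Gamma_{k-1}$ preferred in a tie.

For an index set $I$, define

$$
D_r(I)=\min_{\dim V\le r}\ \max_{a,b\in I}\operatorname{dist}(\phi_a-\phi_b,V),\qquad
\nu(I)=\min_{d}\frac{4\,d^TKd}{\|d\|_1^2},\qquad
\kappa_r(I)=\frac{D_r(I)^2}{\nu(I)} .
$$

Here $V$ is a linear subspace, and $d\ne0$ is supported in $I$ with $e^Td=0$. The number $\kappa_0$ is the 1-norm condition number that governs pair steps in the absence of bounds [15]. Let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. Taking for $V$ the leading singular subspace gives

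$$
D_r(I)^2\le2\lambda_{r+1}(K_{II}),\qquad
\kappa_r(I)\le\frac{|I|\,\lambda_{r+1}(K_{II})}{2\lambda_{\min}(K_{II})}.\tag{2}
$$

We call Problem (1) *regular* if $Q$ is positive definite and strict complementarity holds. The latter means that the free set $F$ of $x^*$ is nonempty, and that for $a\notin F$ the entry $g_a^*$ differs from the common value of $g^*$ on $F$.

For a run of H2, define $N$ by

$$1/N=\liminf_{k\to\infty}\tfrac1k\ln(1/\varepsilon_k),$$

with $N=0$ for a finite run. The *price* of a rule is

$$\rho(m,r)=\sup\ N/\kappa_r(F).$$

The supremum is over all regular problems with $|F|\ge r+2$, all starting points and all ways of breaking ties. Throughout, $1\le r<m$.

## 4 Convergence rate analysis

We begin with two facts that hold for every rule.

**Proposition 1** *We have $\|\Phi(x^k-x^{k+1})\|^2\le2\delta_k$. If $Q$ is positive definite and $x^k-x^*$ is supported in $I$, then $v_k^2\ge2\nu(I)\varepsilon_k$.*

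**Proof.** The point $x^{k+1}$ minimizes $f$ on a convex set containing $x^k$. Hence $(g^{k+1})^T(x^k-x^{k+1})\ge0$, and expanding $f$ at $x^{k+1}$ gives the first inequality.

Let $d=x^k-x^*$ and $t=\|d\|_1/2$. The positive entries of $d$ lie in $S(x^k)$ and the negative ones in $R(x^k)$. Therefore

$$\varepsilon_k=(g^k)^Td-\tfrac12d^TKd\le v_kt-\tfrac12\nu(I)t^2\le \frac{v_k^2}{2\nu(I)}.\qquad\square$$

**Proposition 2** *In an infinite run on a regular problem, for all large $k$ the iteration is interior, the free set is $F$, and $x^k-x^*$ is supported in $F$.*

**Proof.** Both $x^k$ and $\hat x^k$ tend to $x^*$, because $f(\hat x^k)\le f(x^k)$. Call $a\notin F$ *low* or *high* according to the end of its interval at which $x_a^*$ lies, and *displaced* if $x_a^k\ne x_a^*$. Near $x^*$ the indices of $F$ are free. Their gradient entries are strictly above those of the high indices and strictly below those of the low ones.

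Hence, for large $k$, $i(k)$ is a displaced high index if there is one, and lies in $F$ otherwise. The same holds for $j(k)$ and the low indices.

If some index is displaced, then $g_{j(k)}>g_{i(k)}$ still holds at $\hat x^k$, so the pair step was stopped by a bound. Then $x^{k+1}=\hat x^k$ and the number of displaced indices decreases.

If none is displaced, the pair lies in $F$ and the test at Step 3 is passed. Comparison with the free index $i(k)$ in the optimality conditions of the subproblem shows that no index becomes displaced. $\square$

In this final phase $g^k$ is constant on $w_{k-1}\cap F$, so every iteration loads one or two columns. Thus $N$ also counts kernel columns, up to a factor of two.

We now consider LRU. Set

$$
\Lambda(m,r)=\Big(\frac m{m-r}\Big)^2\Big(\frac{2m(m+1)}r\Big)^{r/(m-r)}.
$$

**Proposition 3** *Let $Q$ be positive semidefinite. Consider $m$ consecutive interior iterations with Rule LRU, numbered $1,\dots,m$, whose pairs lie in $I$. If $\tau_1\ge\dots\ge\tau_m>0$ and $\tau_t\le v_t$, then*

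$$D_r(I)^2\sum_{t=1}^m\frac{\delta_t}{\tau_t^2}\ \ge\ \frac m{2\Lambda(m,r)}.$$

**Proof.** For $s\le m$ and $t\le m+1$ put $G_{st}=g^t_{j(s)}-g^t_{i(s)}$. All the selected indices are free throughout, so $G_{tt}=v_t$ and $|G_{st}|\le v_t$ for $t\le m$. If $s<t$, pair $s$ lies in $w_{t-1}$, so $G_{st}=0$. Thus the $m\times m$ matrix $L=(G_{st}/v_t)$ is unit lower triangular, with entries of modulus at most one.

Define

$$X_{st}=\frac{G_{st}-G_{s,t+1}}{\tau_t}=\frac{\langle\phi_{j(s)}-\phi_{i(s)},\ \Phi(x^t-x^{t+1})\rangle}{\tau_t}.\tag{3}$$

Then $X=L\Theta U$, where $\Theta=\operatorname{diag}(v_t/\tau_t)$ and $U$ is unit lower bidiagonal with $U_{t+1,t}=-\tau_{t+1}/\tau_t$. Note that $\|U\|\le2$.

Let $p=m-r$, and let $\pi(\cdot)$ be the product of the $p$ smallest singular values. This is the least singular value of the $p$-th compound matrix, so it is supermultiplicative. Since $\det L=\det U=1$, bounding the $r$ largest singular values gives

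$$\pi(L)^2\ge\Big(\frac r{\|L\|_F^2}\Big)^r\ge\Big(\frac{2r}{m(m+1)}\Big)^r,\qquad\pi(U)^2\ge4^{-r}.$$

As $\pi(\Theta)\ge1$, we obtain

$$\pi(X)^{2/p}\ge\Big(\frac r{2m(m+1)}\Big)^{r/p}.\tag{4}$$

Let $V$ attain $D_r(I)$. Splitting the inner product in (3) along $V$ and $V^\perp$ gives $X=X_1+X_2$ with $\operatorname{rank}X_1\le r$. Hence $\sigma_{r+h}(X)\le\sigma_h(X_2)$ for $1\le h\le p$. The nuclear norm of a product is at most the product of the Frobenius norms. By the arithmetic-geometric mean inequality and Proposition 1,

$$p\,\pi(X)^{1/p}\le\|X_2\|_*\le\big(mD_r(I)^2\big)^{1/2}\Big(2\sum_t\delta_t/\tau_t^2\Big)^{1/2}.$$

Squaring and using (4) proves the claim. $\square$

**Corollary 1** *We have $\rho_{\rm LRU}(m,r)\le\Lambda(m,r)$.*

**Proof.** By Propositions 1 and 2, for large $k$ we may apply Proposition 3 with $I=F$ and $\tau_t^2=2\nu(F)\varepsilon_t$. This gives

$$\frac{\varepsilon_{k+m}}{\varepsilon_k}\le\exp\Big(-\sum_{t=k}^{k+m-1}\frac{\delta_t}{\varepsilon_t}\Big)\le\exp\Big(-\frac m{\Lambda(m,r)\kappa_r(F)}\Big).\qquad\square$$

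**Proposition 4** *We have $\rho_{\rm MV}(m,r)\le12$.*

**Proof.** Consider an infinite run, and put $p=2m-2$ and $D=D_r(F)$. For large $k$ the pair lies in $F$ and is not contained in $\Gamma_{k-1}$. So $|\Gamma_k|$ grows until it equals $p$. After that, each change strictly increases the volume. Hence $\Gamma_k$ is eventually a fixed set $\Gamma\subseteq F$.

Let $a\notin\Gamma$ be selected later, and let $h_b$ be the height at vertex $b$ of the simplex spanned by $\Gamma\cup\{a\}$. The facet $\Gamma$ has the largest volume, so $h_a$ is the smallest height. Moreover

$$h_b^{-2}=\max\ c_b^2/\|\Phi c\|^2,$$

where $c\ne0$ is supported in $\Gamma\cup\{a\}$ and $e^Tc=0$.

Let $V$ attain $D$. The vectors $c$ with $\Phi c\perp V$ include a subspace of dimension $p-r$. Choose an orthonormal basis $c^1,\dots,c^{p-r}$ of it that diagonalizes $\|\Phi c\|^2$, with values $\mu_t>0$. Then $h_b^{-2}\ge\sum_t(c_b^t)^2/\mu_t$, and summing over $b$ gives

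$$\frac{p+1}{h_a^2}\ge\sum_t\frac1{\mu_t}\ge\frac{(p-r)^2}{\sum_t\mu_t}.$$

Let $\psi_b$ be the projections of the vertices on $V^\perp$, with mean $\bar\psi$. Then

$$\sum_t\mu_t\le\sum_b\|\psi_b-\bar\psi\|^2=\frac1{p+1}\sum_{b<b'}\|\psi_b-\psi_{b'}\|^2\le \frac{pD^2}2.$$

Since $p-r\ge p/2$ and $p\ge2$, it follows that $h_a^2\le3D^2$.

Thus both $\phi_{i(k)}$ and $\phi_{j(k)}$ are within $\sqrt3D$ of the affine hull of the vectors indexed by $\Gamma$. So there is a direction $d=e_{i(k)}-e_{j(k)}+c$, with $c$ supported in $\Gamma$ and $e^Tc=0$, such that $\|\Phi d\|^2\le12D^2$. As $g^k$ is constant on $\Gamma$, we have $(g^k)^Td=-v_k$.

All of $w_k$ is free at $x^{k+1}$, so this point also solves the subproblem without bounds. Therefore

$$\delta_k\ge \frac{v_k^2}{24D^2}\ge\frac{\varepsilon_k}{12\kappa_r(F)}.\qquad\square$$

## 5 Lower bounds

The first result allows us to construct examples without regard to labels and bounds. The choice of signs is that of Bang's lemma [1].

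**Proposition 5** *Let $K$ be positive definite, and let $d\ne0$ satisfy $e^Td=0$. There are labels, a constant $C$ and a number $\tau>0$ such that Problem (1) is regular, and all indices are free at $x^*$ and at all points generated by H2 from $x^*+\tau d$.*

**Proof.** The matrix $M=K^{-1}-K^{-1}ee^TK^{-1}/(e^TK^{-1}e)$ is positive semidefinite with kernel spanned by $e$, so its diagonal is positive. Let $y$ maximize $y^TMy$ over sign vectors. Comparing with the vector obtained by changing one sign gives $y_a(My)_a\ge M_{aa}>0$.

The point $x^*=My$ minimizes $f$ on the hyperplane $e^Tx=0$, and for large $C$ all its indices are free. For small $\tau$, the sublevel set of $f$ through $x^*+\tau d$ in this hyperplane meets no bound. $\square$

Up to the factor $\tau$, the errors $x^k-x^*$ are then the iterates of H2 for $\frac12d^TKd$ subject only to $e^Td=0$.

**Proposition 6** *Every replacement rule has $\rho(m,r)\ge1/1400$.*

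**Proof.** Let $l=8m$ and $\mu=10^{-3}$, and let $u$ have entries $\pm1/\sqrt l$ with $e^Tu=0$. Take $K=I-(1-\mu)uu^T$ and $d^0=u$. By (2), $\kappa_r\le l/(2\mu)$. Put

$$E_k=(d^k)^TKd^k,\qquad s_k=\sqrt\mu\,u^Td^k,\qquad\Delta=d^{k+1}-d^k,\qquad z_k^2=E_k-E_{k+1}=\Delta^TK\Delta .$$

We first bound $t=u^T\Delta$. The vector $K\Delta$ is constant on $w_k\setminus\{i(k),j(k)\}\subseteq w_{k-1}$, so on this set $\Delta_a=c+(1-\mu)tu_a$ for some $c$. Using $e^T\Delta=0$ to bound $c$, we get

$$\sqrt l\,|t|\le\|\Delta\|_1\le2\big(|\Delta_{i(k)}|+|\Delta_{j(k)}|\big)+4m|t|/\sqrt l .$$

Hence $t^2\le32\|\Delta\|^2/l$. Also $t^2\le\|\Delta\|^2/4$, because $|w_k|\le l/4$, and so $z_k^2\ge\frac34\|\Delta\|^2$. With $\eta^2=43\mu/l$ this yields

$$s_{k+1}\ge s_k-\eta z_k.\tag{5}$$

The pair step alone gives $z_k^2\ge v_k^2/2$. The entries of $Kd^k$ have sum zero and range $v_k$, so $lv_k^2/4\ge\|Kd^k\|^2\ge E_k-s_k^2$. Thus

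$$z_k^2\ge2(E_k-s_k^2)/l.\tag{6}$$

Let $c_k=s_k^2/E_k\le1$ and $\xi_k=z_k/\sqrt{E_k}\le1$. Note that $c_0=1$ and $4\eta<1/2$. We show by induction that $s_k>0$ and $c_k\ge1/4$. If this holds at $k$, then (5) gives $s_{k+1}\ge s_k(1-2\eta\xi_k)>0$ and

$$c_{k+1}\ge c_k\,\frac{1-4\eta\xi_k}{1-\xi_k^2}.\tag{7}$$

If $\xi_k\ge4\eta$, then $c_{k+1}\ge c_k$. Otherwise (6) gives $1-c_k\le344\mu<1/2$, and (7) gives $c_{k+1}\ge1/4$.

Finally let $Y=\ln(E_0/E_k)\ge\sum_{t<k}\xi_t^2$. Multiplying the inequalities (7) gives

$$Y\le8\eta\sum_{t<k}\xi_t\le8\eta\sqrt{kY}.$$

Therefore $N\ge1/(64\eta^2)\ge\kappa_r/1376$. $\square$

Proposition 3 extracted a triangular matrix from a run of LRU. The next result goes in the opposite direction.

**Proposition 7** *Let $T$ be unit lower triangular of order $s$, with off-diagonal entries of modulus less than one. Assume that at most $r_0$ of its singular values exceed $\eta>0$. If $n\ge2$, $m=(n-1)(s+2)$ and $n(r_0+2)\le r<m$, then*

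$$\rho_{\rm LRU}(m,r)\ge\frac1{324\,n^2\eta^2}.$$

**Proof.** The proof has five parts.

**(a) Reduction to single coordinates.** Let $A$ be positive definite of order $M$, with $u^TAu\ge\nu_0\|u\|_1^2$ for all $u$ and some $\nu_0>0$. Consider the following *greedy process* for $\frac12u^TAu$. Pick the coordinate at which $|Au|$ is largest, and minimize over the last $m$ picked coordinates, including the new one. Suppose that all the picks are unique. Set

$$K=\frac14\begin{pmatrix}A&-A\\-A&A\end{pmatrix}+\frac{M\nu_0}4\begin{pmatrix}I&I\\I&I\end{pmatrix}.$$

For $d=(u+u',-u+u')$ we have

$$d^TKd=u^TAu+M\nu_0\|u'\|^2\ge\nu_0\|d\|_1^2/8,$$

and the constraint $e^Td=0$ involves only $u'$.

If $u'=0$, then $Kd=\frac12(Au,-Au)$, so the most violating pair consists of the two copies of the picked coordinate. The gradient vanishes on the last $m$ picks, so the new pick differs from all of them. Hence the LRU cache holds exactly the copies of the last $m$ picks, $u'$ remains zero, and H2 reproduces the greedy process.

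The eigenvalues of $K$ are those of $A/2$, together with $M\nu_0/2$. Since $\nu\ge\nu_0/2$, (2) gives

$$\kappa_r\le2\lambda_{r+1}(A)/\nu_0+2M.\tag{8}$$

**(b) One block.** Let $b=s+2$ and number the coordinates of $\mathbb R^b$ from $0$ to $s+1$. We call coordinate $0$ the *hub*. We prescribe the successive gradients

$$\gamma^0=e_0,\qquad\gamma^t=\Big(0,\ 3Te_t,\ 2-\frac t{s+1}\Big)\quad(1\le t\le s),\qquad\gamma^{s+1}=e_{s+1},\qquad\gamma^b=0 .$$

For $t<b$, the vector $\gamma^t$ vanishes before coordinate $t$. Its unique entry of largest modulus is at coordinate $t$ and is at least one.

Put $p_0=\dots=p_s=1$ and $p_{s+1}=s+1$. Let $P_t=\sum_{h<t}p_h$ and $P=P_b=2(s+1)$. Let $L$ have columns $(\gamma^t-\gamma^{t+1})/\sqrt{p_t}$ for $0\le t<b$. This matrix is lower triangular and nonsingular. Define

$$B=LL^T,\qquad\chi^t=L^{-T}(\sqrt{p_0},\dots,\sqrt{p_{t-1}},0,\dots,0)^T .$$

The vector $\chi^t$ is supported on the first $t$ coordinates. Telescoping gives

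$$B\chi^t=e_0-\gamma^t,\qquad\chi^t_0=P_t.\tag{9}$$

The vector $\chi=\chi^b$ is determined by the equations $(\gamma^t)^T\chi=P-P_t$, and substitution shows that

$$\chi=Pe_0+\tfrac P2e_{s+1}.\tag{10}$$

Let $B_0=B-e_0e_0^T/P$, so that $B_0\chi=0$. Every $u\in\mathbb R^b$ can be written as $z\chi/P+\tilde u$ with $z=u_0$ and $\tilde u_0=0$. Then $u^TB_0u=\tilde u^TB\tilde u$.

**(c) Coupling the blocks.** Fix $0<\theta<1$. For $2\le h\le n$ define a number $\theta_h$ and an $h\times h$ matrix $\Sigma_h$ by

$$\theta_h=\frac{\theta(1+\theta)}{1+(h-1)\theta}\le\theta,\qquad\Sigma_h=\frac{(1+\theta)I-\theta_hee^T}P .$$

Then $\theta_2=\theta$ and

$$\Sigma_h^{-1}=\frac P{1-\theta^2}\big((1-\theta)I+\theta ee^T\big).\tag{11}$$

By (11), $\Sigma_h$ is the Schur complement of $\Sigma_n$ on any $h$ coordinates.

For $u=(u_1,\dots,u_n)$ with blocks $u_c\in\mathbb R^b$ and hub values $z\in\mathbb R^n$, define the positive definite form

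$$u^TAu=\sum_{c=1}^nu_c^TB_0u_c+z^T\Sigma_nz.\tag{12}$$

Let $H$ be a set of $h\ge2$ blocks and let $c\in H$. Suppose that the gradient vanishes except at the hubs of $H$, and equals $\xi>0$ at hub $c$. Minimize over all blocks outside $H$ together with the first $t$ coordinates of block $c$. Put

$$\omega_t=\big(1+(\theta-\theta_h)P_t/P\big)^{-1}.$$

We claim that, as a result:

- the gradient on block $c$ becomes $\omega_t\xi\gamma^t$;
- the gradient at every other hub of $H$ increases by $\theta_h\omega_t\xi P_t/P$;
- all remaining entries are zero.

Indeed, eliminating the blocks outside $H$ replaces $\Sigma_n$ by $\Sigma_h$ in (12). The diagonal block at $c$ is then $B+(\theta-\theta_h)e_0e_0^T/P$. By (9), this matrix maps $\omega_t\chi^t$ to $e_0-\omega_t\gamma^t$. So the minimizing displacement of block $c$ is $-\omega_t\xi\chi^t$. It affects the other blocks of $H$ only through the hub entries $-\theta_h/P$. This proves the claim.

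**(d) The run.** Number the blocks modulo $n$. We show that, from a suitable starting point, the coordinates are picked cyclically, block after block.

Suppose that this has been so until the start of block $c$, and that at least $n-2$ blocks have been completed. Suppose also that the gradient equals $\xi>0$ at hub $c$ and zero elsewhere. Apply (c) with $H=\{c,c+1\}$, so that $\omega_t=1$.

After $t\ge1$ picks in block $c$, the last $m$ picks include these $t$ coordinates and all blocks outside $H$. Any others are non-hub coordinates of block $c+1$, where the gradient given by (c) is zero. So the point described in (c) is the iterate of the greedy process.

For $t<b$, the gradient at hub $c+1$ is at most $\theta\xi<\xi$, so the unique next pick is coordinate $t$ of block $c$. For $t=b$, the gradient is $\theta\xi$ at hub $c+1$ and zero elsewhere. The situation therefore repeats forever. By symmetry the error is multiplied by $\theta^2$ every $b$ iterations, and

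$$N=b/\ln\theta^{-2}.\tag{13}$$

It remains to reach this situation at $c=n-1$ from an empty cache. For $n=2$ we simply start there. For $n>2$ we choose the hub gradients backwards, for $c=n-2,\dots,1$, using $H=\{c,\dots,n\}$. Nothing is evicted during these blocks.

Let $\zeta$ be the gradient required on hubs $c+1,\dots,n$ at the end of block $c$. At its start, prescribe the value $\xi$ at hub $c$ and $\zeta-\theta_h\omega_b\xi e$ at the later hubs. By (c), the block ends with $\zeta$. Since $\omega_t$ is nonincreasing and $\omega_tP_t$ is increasing, the later hubs have modulus at most

$$\theta\omega_b\xi+\|\zeta\|_\infty<\omega_b\xi\le\omega_t\xi$$

throughout the block, provided $\xi$ is large. So the picks are unique and in the required order. As $A$ is invertible, the gradient obtained for $c=1$ determines a starting point.

**(e) The condition number.** Write $u_c=z_c\chi/P+\tilde u_c$ as in (b). By (10) and (11),

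$$\|u\|_1\le\tfrac32\|z\|_1+\|\tilde u\|_1,\qquad\|z\|_1^2\le\frac{n^2P}{1-\theta^2}\,z^T\Sigma_nz .$$

Also $\|\tilde u\|_1^2\le c_0\sum_c\tilde u_c^TB\tilde u_c$, with $c_0$ independent of $\theta$. By the Cauchy–Schwarz inequality we may take

$$\nu_0^{-1}=\frac{9n^2P}{4(1-\theta^2)}+c_0.\tag{14}$$

Delete coordinates $0$ and $s+1$ from every block. The remaining principal submatrix of $A$ is block diagonal with blocks $L'L'^T$, where $L'$ consists of rows $1,\dots,s$ of $L$. The matrix $L'$ is $3T$ times a difference matrix of norm at most 2. So this submatrix has at most $nr_0$ eigenvalues above $36\eta^2$. By interlacing, $\lambda_{r+1}(A)\le36\eta^2$.

Apply Proposition 5 and let $\theta\to1$ in (8), (13) and (14). Since $P\le2b$,

$$\rho_{\rm LRU}(m,r)\ge\frac{4b}{9n^2P}\cdot\frac1{72\eta^2}\ge\frac1{324n^2\eta^2}.\qquad\square$$

To construct $T$ we use two published facts.

- Any positive numbers with product one are the singular values of a real unit lower triangular matrix. This is the geometric mean decomposition [19].
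- If $d\ge4$ is a power of 4, there are $d/2+1$ real orthogonal $d\times d$ matrices $O_a$ such that all entries of $O_a^TO_b$ are $\pm d^{-1/2}$ whenever $a\ne b$. These are the real mutually unbiased bases of [2], [3].

**Proposition 8** *Let $d\ge4$ be a power of 4, and let $1\le h<J\le d/2+1$. For every $s\le Jd$ there is a unit lower triangular matrix of order $s$, with off-diagonal entries of modulus at most $1/2$, having at most $hd$ singular values above $\eta$, where $\eta^{-2}=(d/4)^{h/(J-h)}$.*

**Proof.** Let $T_0$ be unit lower triangular of order $J$, with $h$ singular values equal to $\sqrt d/2$ and $J-h$ equal to $\eta$. Its entries have modulus at most $\sqrt d/2$.

The block matrix $T$ with blocks $(T_0)_{ab}O_a^TO_b$ is unit lower triangular, and its off-diagonal entries have modulus at most $1/2$. It is orthogonally similar to $T_0\otimes I_d$. This settles the case $s=Jd$. Passing to a leading principal submatrix increases no singular value. $\square$

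We can now prove the main result.

**Proposition 9**

*(i) For $1\le r<m$ we have $\rho_{\rm LRU}(m,r)\ge r^{r/(16m)}/2100$. If $r\le m/2$, we also have $\rho_{\rm LRU}(m,r)\le70\,r^{2r/m}$.*

*(ii) For every $0<\beta<1$,*

$$\limsup_{m\to\infty}\frac{\ln\rho_{\rm LRU}(m,\lfloor\beta m\rfloor)}{\ln m}=\frac\beta{1-\beta}.$$

**Proof.** (i) For $r\le m/2$, Corollary 1 gives

$$\rho_{\rm LRU}\le4\big(4r(m/r)^2\big)^{2r/m}\le16\,r^{2r/m}\sup_{t\ge2}t^{4/t}\le70\,r^{2r/m}.$$

For the lower bound, suppose first that $m>r^2/512$. Then

$$r^{r/(16m)}\le r^{\min\{1/16,\,32/r\}}\le512^{1/16}<3/2,$$

and Proposition 6 suffices.

Otherwise $r>512$. Let $d$ be the largest power of 4 with $2(d+2)\le r$, so that $d\ge r/16$. Let $J=\lceil m/d\rceil\ge2$. Then $J-1\le16m/r\le d/2$. Propositions 7 and 8, with $n=2$, $h=1$ and $s=m-2$, give

$$\rho_{\rm LRU}\ge\frac{(r/64)^{r/(16m)}}{1296}\ge\frac{r^{r/(16m)}}{2100}.$$

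(ii) The upper bound follows from Corollary 1, since $\Lambda(m,\lfloor\beta m\rfloor)=m^{\beta/(1-\beta)+o(1)}$.

For the lower bound, fix a positive fraction $h/J<\beta$, and then fix $n$ with $nh<\beta(n-1)J$. Let $d$ run through the powers of 4, and take $s=Jd$ and $m=(n-1)(Jd+2)$. For large $d$ we have $n(hd+2)\le\lfloor\beta m\rfloor$. Propositions 7 and 8 give

$$\rho_{\rm LRU}(m,\lfloor\beta m\rfloor)\ge c\,m^{h/(J-h)},$$

with $c>0$ independent of $d$. Now let $h/J$ tend to $\beta$. $\square$

By (i), the price of LRU stays bounded as $r\to\infty$ exactly when $(r\ln r)/m$ does. The separation also occurs on individual problems. On the examples above, Rule MV with only $2r+2$ columns has $N\le12\kappa_r$. LRU with any fixed multiple of that memory can be slower by a positive power of $r$.

## 6 The effect of the bounds

The price concerns the final phase of a run. While variables are still reaching their bounds, LRU can lose an unbounded factor even for fixed $m$ and $l$.

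**Proposition 10** *For every $m\ge3$ there are $4m-1$ labelled points in the plane with the following property. Use the linear kernel, start from $\alpha=0$, and break ties at Step 1 by smallest index. If $n\ge1$ is an integer and $C\ge5n+5$, then H2 with Rule LRU performs at least $(2m-1)n$ iterations with violation at least 2. With Rule MV it reaches an optimal point in $2m$ iterations.*

**Proof.** Let $q=2m-1$ and $c_s=5\cdot3^{q-1-s}$. The first index, $0$, has $\phi_0=(0,0)$ and label $-1$. All other points have label $+1$. They are, for $\sigma=\pm1$,

$$\phi_{\sigma,0}=(\sigma,0),\qquad\phi_{\sigma,s}=\big(-\sigma(sc_s/2-1),\ qc_s\big)\quad(1\le s<q),$$

with $(+1,0)$ listed first. The equality constraint says that $\alpha_0$ is the sum of the other variables. Hence $f=\frac12\|\Phi x\|^2-2\alpha_0$. Its minimum $-2C$ is attained at $\alpha_0=C$, $\alpha_{\pm1,0}=C/2$.

For $0\le t<q$, we say that a point is in *state* $(\sigma,t)$ if:

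- all variables $\alpha_{\pm1,s}$ with $s\ge1$ vanish, except that $\alpha_{\sigma,t}=t/(q^2c_t)$ when $t\ge1$;
- $\Phi x=(2\sigma,t/q)$.

In this state $2\le\alpha_{\sigma,0}-\alpha_{-\sigma,0}\le5/2$. The numbers $h_a=g_a-g_0$ are, for $s\ge1$,

$$h_{\sigma,0}=0,\qquad h_{-\sigma,0}=-4,\qquad h_{\sigma,s}=c_s(t-s),\qquad h_{-\sigma,s}=c_s(s+t)-4>0.\tag{15}$$

Ignore the upper bounds for the moment. The first iteration has violation 2 and leads to state $(+1,0)$. In state $(\sigma,t)$, formula (15) gives $j=0$ and $v\ge4$. It also gives $i=(\sigma,t+1)$ if $t<q-1$, and $i=(-\sigma,0)$ if $t=q-1$.

We claim that under LRU the next state is the one named by $i$. By induction, the cache holds index $0$ and the last $q$ indices selected as $i$. So when index $(\sigma,t)$ is selected, the cache holds $0$ and $(\sigma,0),\dots,(\sigma,t)$. Its other members have the form $(-\sigma,s)$ with $s\ge1$. In particular, $(-\sigma,0)$ is absent.

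The point in state $(\sigma,t)$ with $\alpha_{-\sigma,0}$ unchanged differs from the current point only in cached variables. By (15), it satisfies the optimality conditions of the subproblem with strict complementarity. Its free cached vectors are affinely independent, so it is the unique solution. This proves the claim.

During the first $qn$ iterations we have $\alpha_{\sigma,0}\le5n/2$ and $\alpha_{-\sigma,0}\le5(n-1)/2$, so $\alpha_0\le5n$. Each pair step at Step 1 increases $\alpha_i$ and $\alpha_0$ by $v/\|\phi_i\|^2\le4$. Hence no upper bound is reached and the test at Step 3 is always passed. This proves the statement on LRU.

Rule MV produces the same first $q$ iterates, since it keeps all the free indices, of which there are at most three. At the next iteration $(-1,0)$ is selected while $0$, $(+1,0)$ and $(+1,q-1)$ are still cached. The feasible set of that subproblem contains the global minimizer. $\square$

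Here LRU fills the cache with variables that have already returned to zero, and evicts a free variable just before it is needed. The example supports the preference for free variables in heuristics such as that of [17].

## 7 Conclusions

When the cache supplies the working set, the replacement rule changes the order of the convergence rate. On regular problems, a volume rule with $2r+2$ columns needs $O(\kappa_r)$ iterations per digit asymptotically, which is optimal in the worst case. LRU gives the same guarantee exactly when its cache has order at least $r\log r$. With memory proportional to $r$ it loses a polynomial factor, whose exponent we have determined. Before the active bounds are identified, it can lose an unbounded factor.

These results count iterations and kernel columns, and they do not charge for solving subproblems or comparing volumes. We have not bounded the time that Rule MV needs to identify the active bounds. Nor have we shown that the upper limit in Proposition 9(ii) is a limit.
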